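\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\oD}{\mathcal D}
\newcommand{\W}{\mathbb W}
\newcommand{\K}{\mathcal K}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\R}[1]{\mathscr R(#1)}
\newcommand{\N}[1]{\mathscr N(#1)}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}
\begin{center}
\textbf{ON NORMAL SOLVABILITY OF LINEAR DESCRIPTOR EQUATIONS WITH A LIPSCHITZ LEADING MATRIX OF VARIABLE RANK}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} We study the mapping $\oD x=(\frac d{dt}(Fx)-Cx,\,Fx(a))$ in $L_2$ on a compact interval. The rectangular matrix $F(t)$ is Lipschitz and $C(t)$ is bounded and measurable. Nothing is assumed about ranks, index or singular points. We prove that the range of $\oD$ is closed if and only if one block of $C$ has an essentially bounded pseudoinverse, and the responses of the equation and of its adjoint to admissible point sources obey an explicit $L_2$ bound.

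When $F$ is continuously differentiable and $C$ is continuous, we also prove that the semi-Fredholm and Fredholm properties are decided by the matrix $i\xi F+\frac12F'-C$, and we express the Fredholm index by a winding number. Examples show that closedness of the range is not determined by the Taylor expansions of smooth coefficients, and that the second criterion fails for measurable $C$.

\subsection*{Introduction}
Consider the descriptor (differential-algebraic) system
\begin{equation}\label{eq:sys}
\tfrac d{dt}\bigl(F(t)x(t)\bigr)-C(t)x(t)=f(t),\qquad Fx(a)=f_0 .
\end{equation}
It is \textbf{normally solvable} if the operator it induces has closed range. Exactly in this case least squares solutions exist for all data, and the one of least norm depends continuously on the data.

Zhuk \cite{zhuk} proposed to study this property without assuming a canonical form. For constant $F$ he showed that the operator is closed and found its adjoint. When $C$ is constant too, he gave a sufficient condition for closed range. Hanke \cite{hanke} and M\"arz \cite{marz} developed an operator theory under constant rank hypotheses. In it, regular equations of index at most one are normally solvable, and regular equations of higher index are not. Points where ranks change are studied in \cite{chist,elm,kmpw}. Ibrogimov, Siegl and Tretter \cite{ist} found the essential spectrum of a class of matrix differential operators with a singular endpoint. We know of no necessary and sufficient condition that allows the rank of $F$ to change on an arbitrary set.

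Theorem~\ref{t:1} gives such a condition for all Lipschitz $F$ and bounded measurable $C$. This is a class in which \eqref{eq:sys} and the form $F\dot x+\widetilde Cx=f$ can be converted into each other. The singular set may have positive measure, and the kernel and cokernel may both be infinite-dimensional. Theorem~\ref{t:2} derives an algebraic Fredholm criterion and an index formula for $F\in C^1$ and continuous $C$.

Theorem~\ref{t:1} has the form of a testing condition. Its models are Datko's stability theorem \cite{datko} and Muckenhoupt's criterion for the Hardy inequality \cite{muck}, which Chen \cite{chen} has extended to matrix weights. For $F=I$ on the line, Palmer \cite{palmer} characterized the Fredholm property by dichotomies. Our proofs borrow three ideas: Weyl's solutions on half-lines, freezing of coefficients \cite{coppel}, and extrapolation of a rational function of an auxiliary parameter. The last one was used for matrix Carleson embeddings by Nazarov, Pisier, Treil and Volberg \cite{nptv} and by Culiuc and Treil \cite{ct}.

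\subsection*{Problem statement}
Scalars are complex; real systems are complexified. We write $(\cdot,\cdot)$, $|\cdot|$ for the Euclidean product and norm of vectors, and $\la\cdot,\cdot\ra_J$, $\|\cdot\|_J$ for those of $L_2(J)$. Products are linear in the first argument. A prime denotes the derivative, $\mathscr R$ the range and $\mathscr N$ the kernel. For a matrix $P$, $P^+$ is the pseudoinverse and $|P|=(P^*P)^{1/2}$.

Let $F$ be a Lipschitz and $C$ a bounded measurable $m\times n$ matrix function on $[a,b]$. Let $\W^F$ be the set of $x\in L_2([a,b],\CC^n)$ with $Fx\in H^1$. By $Fx(s)$ we mean the value of the continuous function $Fx$. Put
\[
Dx=(Fx)'-Cx,\qquad \oD x=(Dx,Fx(a)),\qquad x\in\W^F,
\]
\[
D^\dagger z=-(F^*z)'+(F'-C)^*z,\qquad z\in\W^{F^*}.
\]
The kernel of $\oD$ and its adjoint counterpart are
\[
\mathcal N=\{x:Dx=0,\ Fx(a)=0\},\qquad \mathcal N^\dagger=\{z:D^\dagger z=0,\ F^*z(b)=0\}.
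\]
The algebraic block of the system is
\[
C_0(t)=(I-FF^+)\,C\,(I-F^+F)(t).
\]
\emph{Our aim} is to decide when $\R\oD$ is closed.

We use standard facts on closed operators \cite[Ch.~IV, \S5]{kato}. In particular, restriction to a graph-closed subspace of finite codimension preserves closedness of the range and the semi-Fredholm properties, in both directions. So $\oD$ and $D$ have these properties simultaneously, and $\ind\oD=\ind D-m$.

\subsection*{Closedness of $\oD$ and its adjoint mapping}
It is convenient to treat $D$ and $D^\dagger$ together, as one symmetric system on the line. Let $A,B$ be Hermitian $N\times N$ matrix functions on $\RR$. Suppose that $A$ is bounded and Lipschitz, $B$ is measurable, and $\|A'\|,\|B\|\le M$ a.e. For an interval $J$ put $\W(J)=\{w\in L_2(J):Aw\in H^1(J)\}$, let $\W=\W(\RR)$, and set
\[
Hw=-i(Aw)'+\tfrac i2A'w+Bw,\qquad \|w\|_{1,J}^2=\|w\|_J^2+\|Hw\|_J^2 .
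\]
We omit $J=\RR$. Let $Q(t)$ be the orthogonal projector onto $\N{A(t)}$. On $\K_s=\R{A(s)}$ we use the form and the norm
\[
[v,y]_s=(A(s)v,y),\qquad |v|_s^2=(|A(s)|v,v).
\]
The form is nondegenerate, and $|v|_s=\max_{|y|_s\le1}|[v,y]_s|$.

\begin{lem}\label{l:1}
(a) $H$ is self-adjoint on $\W$, and $C_0^\infty$ is a core.

(b) If $w\in\W(J)$ and $s\in\overline J$, then $Aw(s)\in\K_s$. We call $\gamma_sw=A(s)^+Aw(s)$ the trace of $w$. Every $v\in\K_s$ is the trace of some $g\in\W$ with $\|g\|_1\le c_0|v|_s$, where $c_0=c_0(N,M)$.

(c) Write $[w,u]_s=[\gamma_sw,\gamma_su]_s$, and $[w,u]_{\pm\infty}=0$. For $w,u\in\W(J)$, $J=(\alpha,\beta)$,
\begin{equation}\label{eq:green}
\la Hw,u\ra_J-\la w,Hu\ra_J=i[w,u]_\alpha-i[w,u]_\beta .
\end{equation}
If $J$ is a half-line with endpoint $s$, then $|\gamma_sw|_s\le c_0\|w\|_{1,J}$.

(d) Almost everywhere, $QA'Q=0$ and $QHw=Q(B-\frac i2A')w$.
\end{lem}
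\begin{proof}
(a) $H$ is symmetric on $C_0^\infty$, and the adjoint of this restriction is $H$ on $\W$. By Friedrichs' lemma \cite{fried}, mollifications of $w\in\W$ converge to $w$ in the graph norm. Cutting them off gives the claim.

(b) If $A(s)e=0$, then $|(Aw(t),e)|\le M|t-s||w(t)||e|$. As $|t-s|^{-1}\notin L_2$ near $s$, this forces $(Aw(s),e)=0$.

Split $v$ into orthogonal eigenvectors $v_l$ of $A(s)$, with eigenvalues $\sigma_l\ne0$. Put
\[
g(t)=\sum_l\bigl(1-|t-s|/|\sigma_l|\bigr)_+v_l .
\]
On the support of the $l$-th term, $|A(t)v_l|\le(1+M)|\sigma_l||v_l|$. So its graph norm is at most a constant times $|\sigma_l|^{1/2}|v_l|$.

(c) Functions on adjacent intervals can be glued when their traces agree. By (b), $w$ and $u$ therefore extend to elements of $\W$. Formula \eqref{eq:green} holds on $C_0^\infty$ and follows in general from (a). Taking $u=g$ gives the trace bound.

(d) All but countably many $t$ are limits from the left of points $\alpha$ with $\rank A(\alpha)=\rank A(t)$. Along such points $Q(\alpha)\to Q(t)$, and $Q(t)(A(\alpha)-A(t))Q(\alpha)=0$. Dividing by $\alpha-t$ gives the first identity. The second is clear for smooth $w$ and extends by (a).
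\end{proof}

Continue the coefficients of \eqref{eq:sys} to the line by
\begin{equation}\label{eq:ext}
F=-C=F(a)\quad(t<a),\qquad F=-C=F(b)\quad(t>b),
\end{equation}
and take
\begin{equation}\label{eq:AB}
A=\begin{pmatrix}0&-iF^*\\ iF&0\end{pmatrix},\qquad
B=\begin{pmatrix}0&(\frac12F'-C)^*\\ \frac12F'-C&0\end{pmatrix}.
\end{equation}
Then $H(x,z)=(D^\dagger z,Dx)$ and $|A|=\diag(|F|,|F^*|)$. By Lemma~\ref{l:1}(d), the off-diagonal blocks of $QBQ$ are $-C_0^*$ and $-C_0$ a.e.

The mappings $D$ and $\oD$ on $[a,b]$ are densely defined. They are closed, because graph convergence of $x_j$ implies convergence of $Fx_j$ in $H^1$. The adjoint of $D$ is $D^\dagger$ with the conditions $F^*z(a)=F^*z(b)=0$. One inclusion is \eqref{eq:green}. For the other, extend $z$ by zero and use Lemma~\ref{l:1}(a).

\subsection*{Normal solvability of $\oD$}
\begin{thm}\label{t:1}
Let $F$ be Lipschitz and $C$ bounded and measurable on $[a,b]$. The range of $\oD$ is closed if and only if, for some constant $K$, the following three conditions hold.
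\begin{itemize}
\item[\rm(N1)] $\|C_0(t)^+\|\le K$ for almost every $t$.
\item[\rm(N2)] Let $s\in[a,b]$, $v\in\CC^n$, and $(v,F^*z(s))=0$ for all $z\in\mathcal N^\dagger$. Then the equation
\begin{equation}\label{eq:jump}
F(t)x(t)=\int_a^tCx\,d\tau+\one_{\{t>s\}}F(s)v\quad\text{a.e.}
\end{equation}
has a solution with $\|x\|^2\le K\,(|F(s)|v,v)$.
\item[\rm(N3)] Let $s\in[a,b]$, $u\in\CC^m$, and $(u,Fx(s))=0$ for all $x\in\mathcal N$. Then the equation
\[
F(t)^*z(t)=\int_t^b(C-F')^*z\,d\tau+\one_{\{t<s\}}F(s)^*u\quad\text{a.e.}
\]
has a solution with $\|z\|^2\le K\,(|F(s)^*|u,u)$.
\end{itemize}
\end{thm}

\begin{rem}\rm
A solution of \eqref{eq:jump} is a pair of solutions of the \emph{homogeneous} equation, one on each side of $s$. By \eqref{eq:green}, the orthogonality in (N2) is necessary for its existence. So at each $s$ condition (N2) asks for the Fredholm alternative for a point source, and for one inequality between Hermitian forms on a subspace of $\CC^n$. For constant $F$ the bound is simply $\|x\|\le\mathrm{const}\,|Fv|$.
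\end{rem}

For the next theorem put
\[
p(t,\xi)=i\xi F(t)+\tfrac12F'(t)-C(t),\qquad \xi\in\RR .
\]
Call $p$ \emph{elliptic} if there are $\delta_0,R>0$ such that $|p(t,\xi)v|\ge\delta_0|v|$ for all $t\in[a,b]$, $|\xi|\ge R$ and all $v$. The same definition applies to $p^*$.

\begin{thm}\label{t:2}
Let $F$ be continuously differentiable and $C$ continuous on $[a,b]$.

(a) $\oD$ has closed range and finite-dimensional kernel if and only if $p$ is elliptic.

(b) $\oD$ has closed range of finite codimension if and only if $p^*$ is elliptic.

(c) $\oD$ is Fredholm if and only if $m=n$ and $p$ is elliptic. In this case
\begin{equation}\label{eq:ind}
\ind D=\frac{\rank F(a)+\rank F(b)}2-\frac1{2\pi}\lim_{\xi\to+\infty}\Bigl[\arg\frac{\det p(t,\xi)}{\det p(t,-\xi)}\Bigr]_{t=a}^{t=b},
\end{equation}
where the argument is continuous in $t$.
\end{thm}

Both theorems rest on a quantitative result on the line.

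\begin{thm}\label{t:3}
The operator $H$ of Lemma~\ref{l:1} has closed range if and only if $\kappa=\esssup\|(QBQ)^+\|$ is finite and, for some $c$,
\begin{equation}\label{eq:T}
\min_{k\in\N H}|\gamma_s(w-k)|_s\le c\,\|Hw\|\qquad(s\in\RR,\ w\in\W).
\end{equation}
In this case $\|H^+\|$ is bounded by a function of $N,M,\kappa,c$ alone.
\end{thm}

\subsection*{Proof of Theorem~\ref{t:3}}
Put $X_s=\gamma_s\N H$, and let $X_s^\perp$ be its annihilator with respect to $[\cdot,\cdot]_s$.

\begin{lem}\label{l:2}
Condition \eqref{eq:T} is equivalent to the following one. For all $s$ and $v\in X_s^\perp$ there is $u\in L_2$ which solves $Hu=0$ on each side of $s$, whose trace jumps by $v$ at $s$, and which satisfies $\|u\|\le c|v|_s$.
\end{lem}
\begin{proof}
The left side of \eqref{eq:T} equals $\max\{|[\gamma_sw,v]_s|:v\in X_s^\perp,\ |v|_s\le1\}$. If $u$ exists, \eqref{eq:green} gives
\begin{equation}\label{eq:rep}
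\la Hw,u\ra=i[\gamma_sw,v]_s\qquad(w\in\W),
\end{equation}
and \eqref{eq:T} follows.

Conversely, \eqref{eq:T} and the Riesz theorem give $u$ with \eqref{eq:rep} and $\|u\|\le c|v|_s$. Let $g\in\W$ have trace $v$, and let $\chi=\one_{(s,\infty)}$. By \eqref{eq:green}, $\la Hw,u-\chi g\ra=-\la w,\chi Hg\ra$ for all $w\in\W$. Hence $u-\chi g\in\W$ and $H(u-\chi g)=-\chi Hg$, as required.
\end{proof}

The next lemma turns a bound at each single point into a bound for sums over many points.

\begin{lem}\label{l:3}
Let $\pi_0,\dots,\pi_k$ be operators in a Hilbert space with $\pi_j\pi_l=\pi_{\min(j,l)}$, $\|\pi_j\|\le h$ and $\rank(\pi_j-\pi_j^*)\le r$, where $h\ge1$. Put $\nu=4r+4$. Then
\[
\sum_{j=1}^k\|(\pi_j-\pi_{j-1})f\|^2\le\bigl(6h(2\nu+1)\bigr)^{2\nu}\|f\|^2 .
\]
\end{lem}
\begin{proof}
Let $P_j$ and $P_j^\circ$ be the orthogonal projectors onto $\R{\pi_j}$ and $\N{\pi_j}$. The first sequence increases and the second decreases. Put $S_j=P_j-P_j^\circ$ and $T_j=\pi_j+\pi_j^*-I$. As in \cite{buck}, one checks that $P_jT_j=\pi_j$ and $P_j^\circ T_j=\pi_j-I$. So $S_j^{-1}=T_j$ and $\pi_j=P_jS_j^{-1}$.

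Moreover $T_j^2=I-(\pi_j-\pi_j^*)^2$. Hence the spectrum of $S_j$ has at most $2r+2$ points, and their moduli lie in $[1/(3h),1]$.

Put $x_j=(S_j+\theta)^{-1}f$ and $\phi_j(\theta)=P_jx_j-P_{j-1}x_{j-1}$, so that $\phi_j(0)=(\pi_j-\pi_{j-1})f$. Let $\theta\ge2$ and $y=x_j-x_{j-1}$. Then $S_{j-1}+\theta\ge I$ and $S_j-S_{j-1}\ge P_j-P_{j-1}$, so
\begin{align*}
\|\phi_j(\theta)\|^2&=\|P_{j-1}y\|^2+\|(P_j-P_{j-1})x_j\|^2\\
&\le\la(S_{j-1}+\theta)y,y\ra+\la(S_j-S_{j-1})x_j,x_j\ra=\la x_{j-1}-x_j,f\ra .
\end{align*}
The sum telescopes, and $\sum_j\|\phi_j(\theta)\|^2\le\|f\|^2$ for $\theta\ge2$.

Let $q_j(\theta)=\prod_{l=1}^\nu(\theta+\lambda_l)$, where the $\lambda_l$ list the spectra of $S_{j-1}$ and $S_j$, completed by ones. Then $q_j\phi_j$ is a polynomial of degree less than $\nu$. Its $\nu$-th difference with step $2$ vanishes. Since $|q_j(0)|\ge(3h)^{-\nu}$ and $|q_j(2l)|\le(2\nu+1)^\nu$ for $1\le l\le\nu$,
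\[
\|\phi_j(0)\|\le\bigl(3h(2\nu+1)\bigr)^\nu\sum_{l=1}^\nu\binom\nu l\|\phi_j(2l)\| .
\]
Take the $\ell_2$ norm in $j$.
\end{proof}

\noindent\textbf{Necessity.} Let $\R H$ be closed. Then $\|w-k\|_1\le(1+\|H^+\|)\|Hw\|$ for a suitable $k\in\N H$, and Lemma~\ref{l:1}(c) gives \eqref{eq:T}.

Let $t$ be an $L_2$-Lebesgue point of $A'$ and $B$ at which $QA'Q=0$. Let $v=Q(t)v\ne0$ and $Q(t)B(t)v=\lambda v$. Take a nonzero scalar $\phi\in C_0^\infty$ with integral zero. The function
\[
r(\tau)=-i\tau\phi'(\tau)A'(t)v+\phi(\tau)\bigl(B(t)-\tfrac i2A'(t)-\lambda\bigr)v
\]
has values in $\K_t$ and integral zero. So $iA(t)\psi'=r$ for some $\psi\in C_0^\infty$.

Put $w_h(t+h\tau)=\phi(\tau)v+h\psi(\tau)$. As $h\to0$, in $L_2(d\tau)$ we have $w_h\to\phi v$ and $(H-\lambda)w_h\to r-iA(t)\psi'=0$. Thus $\lambda$ belongs to the spectrum of $H$, and $\kappa\le\|H^+\|$.

\medskip\noindent\textbf{Sufficiency.} Below, $c_1,c_2,c_3$ depend only on $N,M,\kappa,c$. We shall prove
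\begin{equation}\label{eq:goal}
|\la Hw,w\ra|\le c_2c_3\|Hw\|^2\qquad(w\in\W).
\end{equation}
Applied to approximate eigenvectors, this excludes spectrum in $0<|\lambda|<1/(c_2c_3)$, which is the assertion.

By \eqref{eq:T} and Lemma~\ref{l:1}(b), for every $s$ each $w\in\W$ splits as
\begin{equation}\label{eq:split}
w=k+g+h,\qquad Hk=0,\quad\|g\|_1\le c_1\|Hw\|,\quad\gamma_sh=0 .
\end{equation}

\emph{Step 1. Solutions on half-lines.} A left (right) $\lambda$-solution at $s$ is an $L_2$ solution of $Hu=\lambda u$ on $(-\infty,s)$ (on $(s,\infty)$). Let $\Lambda_-^\lambda(s)$ and $\Lambda_+^\lambda(s)$ be the spaces of their traces. We claim that
\begin{equation}\label{eq:dir}
\K_s=\Lambda_-^0(s)\oplus\Lambda_+^\lambda(s),\qquad\lambda=\pm i .
\end{equation}
By \eqref{eq:green}, $[u,u]_s=2\operatorname{Im}\lambda\,\|u\|^2$ for right solutions, with the opposite sign for left ones. So for $\lambda=\pm i$ a $\lambda$-solution is determined by its trace, and
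\[
\Lambda_-^0\cap\Lambda_+^\lambda=\Lambda_+^0\cap\Lambda_-^\lambda=\{0\}.
\]
Let $v=\gamma_sg$ and $\chi=\one_{(s,\infty)}$. The function $\chi g-(H-\lambda)^{-1}\chi(H-\lambda)g$ is a $\lambda$-solution on each side of $s$, with jump $v$. Hence $\dim\Lambda_-^\lambda+\dim\Lambda_+^\lambda\ge\dim\K_s$.

Also $\Lambda_-^0\cap\Lambda_+^0=X_s$, and $\Lambda_-^0+\Lambda_+^0\supset X_s^\perp$ by Lemma~\ref{l:2}. Hence $\dim\Lambda_-^0+\dim\Lambda_+^0\ge\dim\K_s$. These two inequalities and the two trivial intersections force \eqref{eq:dir}.

\emph{Step 2. A chain of projectors.} Let $w\in\W$, $f=Hw$ and $\lambda=\pm i$. By \eqref{eq:dir}, $\gamma_sw=\gamma_s\ell^s+\gamma_su^s$ with a left $0$-solution $\ell^s$ and a right $\lambda$-solution $u^s$. Define $w^s\in\W$ and $\pi_sf$ by
\[
w^s=w-\ell^s\ \text{ on }(-\infty,s),\qquad w^s=u^s\ \text{ on }(s,\infty),\qquad \pi_sf=Hw^s .
\]
Then $Hw^s=f$ to the left of $s$, and $Hw^s=\lambda w^s$ to the right. By \eqref{eq:dir} these two properties determine $w^s$ modulo $\N H$. So $\pi_s$ is a well defined linear operator on $\R H$, and $\pi_s\pi_t=\pi_{\min(s,t)}$.

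Take $g$ from \eqref{eq:split}, and put $y=u^s-g$ on $J=(s,\infty)$. Its trace lies in $\Lambda_-^0$, so $[y,y]_s=0$. By \eqref{eq:green}, $\|(H+\lambda)y\|_J=\|(H-\lambda)y\|_J$, that is,
\[
\|2\lambda u^s-(H+\lambda)g\|_J=\|(H-\lambda)g\|_J .
\]
Since $\|(H\pm i)g\|=\|g\|_1$, we get $\|u^s\|_J\le c_1\|f\|$. Thus $\pi_s$ extends to the closure of $\R H$, with norm at most $1+c_1$.

The function $\pi_sf-\one_{(-\infty,s)}f$ is a right $\lambda$-solution, and these form a space of dimension at most $N$. So $\pi_s$ differs from the self-adjoint compression of $\one_{(-\infty,s)}$ by an operator of rank at most $N$. Therefore $\rank(\pi_s-\pi_s^*)\le2N$, and Lemma~\ref{l:3} applies.

\emph{Step 3. Localization of the form.} Fix $w$. From now on $w^s,\ell^s,u^s,\pi_s$ refer to $\lambda=i$, and a tilde marks the objects for $\lambda=-i$. For $I=(\alpha,\beta)$ put
\[
d_I=w^\beta-w^\alpha,\qquad e_I=\tilde w^\beta-\tilde w^\alpha .
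\]
Then $Hd_I=He_I=0$ to the left of $I$, and $(H-i)d_I=(H+i)e_I=0$ to the right of $I$. For a function $\Psi$ on $\RR$ we write $\Psi(I)=\Psi(\beta)-\Psi(\alpha)$.

Let $\mu(s)$ be the supremum of $\sum_j(\|Hd_{I_j}\|^2+\|He_{I_j}\|^2)$ over finite families of disjoint bounded intervals in $(-\infty,s]$. It is nondecreasing. By Lemma~\ref{l:3} and the definition,
\begin{equation}\label{eq:mu}
0\le\mu\le c_2\|f\|^2,\qquad\|Hd_I\|^2+\|He_I\|^2\le\mu(I).
\end{equation}
Consider the form
\[
\omega(d,e)=\la Hd,(H+i)e\ra=\la(H-i)d,He\ra .
\]
It vanishes if either argument is in $\N H$, so the choice of $\ell^s,\tilde\ell^s$ plays no role. Put $\Phi(s)=\omega(w^s,w)=\la\pi_sf,(H+i)w\ra$.

Let $I\subset I_1=(\alpha_1,\beta_1)$. The first expression for $\omega$ and disjointness of supports give $\omega(d_I,\tilde w^{\alpha_1})=0$. The second expression gives $\omega(d_I,w-\tilde w^{\beta_1})=0$. Hence
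\begin{equation}\label{eq:loc}
\Phi(I)=\omega(d_I,e_{I_1})=\la Hd_I,(H+i)e_I\ra_I=\la Hd_I,(H+i)\tilde w^\beta\ra_I .
\end{equation}

The functions $\pi_sf$ are bounded in $L_2$. As $s\to+\infty$ they tend weakly to $f$. As $s\to-\infty$ they tend weakly to $0$, since for $\phi\in C_0^\infty$ they are eventually orthogonal to $(H+i)\phi$. Therefore
\begin{equation}\label{eq:ends}
\Phi(+\infty)-\Phi(-\infty)=\|f\|^2-i\la Hw,w\ra .
\end{equation}
It remains to bound the increments of $\Phi$ by those of $\mu$.

\emph{Step 4. Increments to the right.} For every $t$,
\begin{equation}\label{eq:right}
\limsup_{\beta\downarrow t}|\Phi(\beta)-\Phi(t)|\le c_1\bigl(\mu(t+0)-\mu(t)\bigr).
\end{equation}
Indeed, fix $I_1=(t,\beta_1)$ and split $e_{I_1}=k+g+h$ at $t$, as in \eqref{eq:split}. For $I=(t,\beta)\subset I_1$ we have $\omega(d_I,k)=0$ and $|\omega(d_I,g)|\le c_1\mu(I_1)$. Formula \eqref{eq:green} on $(\beta,\infty)$ gives
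\[
\omega(d_I,h)=\la Hd_I,(H+i)h\ra_I+[d_I,h]_\beta .
\]
The trace bound on $(\beta,\infty)$ gives $|\gamma_\beta d_I|_\beta\le\sqrt2c_0\|Hd_I\|$. Since $\one_{(t,\infty)}h\in\W$, the trace bound on $(-\infty,\beta)$ gives $|\gamma_\beta h|_\beta\le c_0\|h\|_{1,I}$. Thus $\omega(d_I,h)\to0$ as $\beta\downarrow t$. Now use \eqref{eq:loc} and let $\beta_1\downarrow t$.

\emph{Step 5. A countable family of solutions.} Let $\mathcal Z_t$ be the space of left $0$-solutions at $t$. It is the orthogonal complement, in $L_2(-\infty,t)$, of the closure $\mathcal Y_t$ of $HC_0^\infty(-\infty,t)$. The spaces $\mathcal Y_t$ increase. By separability, $\mathcal Y_t=\bigcap_{r>t}\mathcal Y_r$ for all $t$ outside a countable set $S$.

Let $t\notin S$. If $y\in L_2(-\infty,t)$ is orthogonal to all $\mathcal Z_r$ with $r>t$, then $y\in\mathcal Y_t$. So the restrictions of these $\mathcal Z_r$ are dense in $\mathcal Z_t$. The trace is continuous on $\mathcal Z_t$ and has finite rank. Hence $\Lambda_-^0(t)$ is spanned by traces of left solutions that exist beyond $t$. The same argument applies to right $\lambda$-solutions, with $(H-\bar\lambda)C_0^\infty(t,\infty)$, after $S$ is enlarged.

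Let $\mathcal F$ consist of countable dense subsets of the spaces of left $0$-solutions and of right $(\pm i)$-solutions at all rational points. For each $t\in S$, add finitely many elements of $\mathcal Z_t$ whose traces span $\Lambda_-^0(t)$. The countable family $\mathcal F$ has two properties.
\begin{itemize}
\item For every $t$, we can take $\tilde\ell^t$ in the linear span of $\mathcal F$.
\item For $t\notin S$, the spaces $\Lambda_-^0(t)$ and $\Lambda_+^{\pm i}(t)$ have bases formed by traces of members of $\mathcal F$ whose half-lines contain $t$ in their interior.
\end{itemize}

\emph{Step 6. Increments to the left.} Extend the members $\phi_j$ of $\mathcal F$ by zero. Let $\rho$ be the measure with density $|f|^2+|w|^2+\sum_j\e_j|\phi_j|^2$, where the $\e_j>0$ are so small that $\rho$ is finite. For every $t$ there is a constant $K_t$ such that, for all $I=(\alpha,t)$,
\begin{equation}\label{eq:crude}
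|\Phi(I)|\le\|Hd_I\|\,\|f+i(w-\tilde\ell^t)\|_I\le\mu(I)+K_t\,\rho(I).
\end{equation}
This follows from \eqref{eq:loc}, \eqref{eq:mu} and the first property of $\mathcal F$.

For almost every $t$ we prove more. Along some sequence $\alpha\uparrow t$,
\begin{equation}\label{eq:fine}
|\Phi(I)|\le(1+\kappa)\mu(I)+o(|I|).
\end{equation}
Let $t\notin S$ be an $L_2$-Lebesgue point of $f$, $w$ and all $\phi_j$. We also require that $\|(QBQ)^+(t)\|\le\kappa$, and that Lemma~\ref{l:1}(d) holds at $t$ for $w$ and for all $\phi_j$ whose half-lines contain $t$. Finally, let $t$ be a limit of points $\alpha<t$ with $\rank A(\alpha)=\rank A(t)$; we use only such $\alpha$. These requirements exclude a null set $Z$.

Choose $\ell_j,u_j\in\mathcal F$ as in the second property, giving bases of $\Lambda_-^0(t)$ and $\Lambda_+^i(t)$. By \eqref{eq:dir}, the vectors $A\ell_j(t)$, $Au_j(t)$ form a basis of $\K_t$. By continuity and equality of ranks, $A\ell_j(\alpha)$, $Au_j(\alpha)$ form a basis of $\K_\alpha$ for $\alpha$ near $t$. The coordinates $a_j(\alpha),b_j(\alpha)$ of $Aw(\alpha)$ in this basis converge to the coordinates $a_j,b_j$ of $Aw(t)$.

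So $u^\alpha=\sum b_j(\alpha)u_j$, and we may take $\ell^t=\sum a_j\ell_j$. Put
\[
y=w-\sum a_j\ell_j-\sum b_ju_j,\qquad\zeta=Hy(t).
\]
Then $A(t)y(t)=0$. On $I$ we have $d_I=w-\ell^t-u^\alpha$. Hence, in mean square over $I$, $d_I\to y(t)$ and $Hd_I\to\zeta$. In the same way $e_I\to\tilde y(t)\in\N{A(t)}$ and $He_I\to\tilde\zeta$.

Let $B_0=QBQ(t)$. Lemma~\ref{l:1}(d) gives $Q\zeta=B_0y(t)$ and $Q\tilde\zeta=B_0\tilde y(t)$. Therefore
\[
|(\zeta,\tilde y(t))|=|(B_0^+Q\zeta,Q\tilde\zeta)|\le\kappa|\zeta||\tilde\zeta| .
\]
By \eqref{eq:loc}, $\Phi(I)/|I|\to(\zeta,\tilde\zeta)-i(\zeta,\tilde y(t))$. By \eqref{eq:mu}, $\liminf\mu(I)/|I|\ge|\zeta|^2+|\tilde\zeta|^2$. This proves \eqref{eq:fine}.

\emph{Step 7. Summation.} Fix $\e>0$. Since $\rho$ is finite and absolutely continuous, there are open sets $O_j\supset Z$ with $\rho(O_j)\le2^{-j}\e$. Put $c_3=\max(c_1,1+\kappa)$ and
\[
\Psi(s)=c_3\mu(s)+\e\arctan s+\sum_{j\ge1}\rho\bigl(O_j\cap(-\infty,s)\bigr).
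\]
For every $t$ there are $\alpha<t$, arbitrarily close to $t$, with $|\Phi(t)-\Phi(\alpha)|\le\Psi(t)-\Psi(\alpha)$. For $t\notin Z$ this follows from \eqref{eq:fine}. For $t\in Z$ it follows from \eqref{eq:crude}, because a short interval $(\alpha,t)$ lies in more than $K_t$ of the sets $O_j$.

Given $s_0<s_1$, consider the set of $s\in[s_0,s_1]$ with $|\Phi(s_1)-\Phi(s)|\le\Psi(s_1)-\Psi(s)$. It contains $s_1$. By \eqref{eq:right} it contains its infimum. By the preceding paragraph this infimum is $s_0$.

Let $s_0\to-\infty$, $s_1\to+\infty$, and then $\e\to0$. With \eqref{eq:mu} and \eqref{eq:ends} we obtain \eqref{eq:goal}. \qed

\subsection*{Proof of Theorem~\ref{t:1}}
Use the continuation \eqref{eq:ext}, and let $D_\RR$ be the resulting operator on the line. Its restriction by $Fx(a)=Fx(b)=0$ is a direct sum of three operators. The two outer ones act as $y\mapsto y'+y$ on $y=Fx\in H_0^1$ and have closed range. So $\oD$, $D_\RR$ and the operator $H$ given by \eqref{eq:AB} have closed range simultaneously. Outside $[a,b]$ we have $C_0=0$, so $\kappa<\infty$ is (N1).

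Outside $[a,b]$ the homogeneous equations read $(Fx)'=-Fx$ and $(F^*z)'=F^*z$. Their $L_2$ solutions on $(-\infty,a)$ have $Fx=0$, while $F^*z(a)\in\R{F(a)^*}$ is arbitrary. On $(b,\infty)$ they have $F^*z=0$, while $Fx(b)\in\R{F(b)}$ is arbitrary. So the restrictions of $\N H$ to $[a,b]$ form $\mathcal N\times\mathcal N^\dagger$.

The condition of Lemma~\ref{l:2} splits into one condition for $x$ and one for $z$. We show that the first is equivalent to (N2), up to the value of the constant. The second is equivalent to (N3) in the same way, with time reversed.

For $s\in[a,b]$, a solution on the line restricts to a solution of \eqref{eq:jump}. Conversely, let $x$ solve \eqref{eq:jump}. Put $y=\int_a^bCx\,d\tau+F(s)v$, which lies in $\R{F(b)}$ by Lemma~\ref{l:1}(b). Continue $x$ by $0$ for $t<a$ and by $e^{b-t}F(b)^+y$ for $t>b$. The added norm is at most $\mathrm{const}\,(\|x\|+|F(s)v|)$, and $|F(s)v|^2\le\|F(s)\|\,(|F(s)|v,v)$.

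For $s>b$, the function $\one_{\{t>s\}}e^{s-t}F(b)^+F(b)v$ is a solution with the required bound. For $s<a$, the orthogonality condition is the same as at $a$. Take $0$ for $t<s$, then $e^{s-t}F(a)^+F(a)v$ on $(s,a)$, and then $e^{s-a}$ times the solution for the point $a$. Theorem~\ref{t:3} completes the proof. \qed

\subsection*{Proof of Theorem~\ref{t:2}}
We first prove a freezing lemma. Its constants do not depend on the sizes of the nonzero singular values of the leading matrix.

\begin{lem}\label{l:4}
Let $E$ be a constant $m\times n$ matrix, and let $G$ be a bounded $m\times n$ matrix function on $\RR$ with Lipschitz constant at most $\e$. Suppose that $|(i\eta G(\tau)+E)v|\ge\delta_0|v|$ for all real $\tau,\eta$ and all $v$. There are $\e_0,K>0$, depending only on $m,n,\|E\|,\delta_0$, such that for $\e\le\e_0$ the operator $Tu=(Gu)'+Eu$ satisfies $\|u\|\le K\|Tu\|$.
\end{lem}
\begin{proof}
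Let $0<\e\le1$. Constants implied by $\lesssim$ depend only on $m,n,\|E\|,\delta_0$. We show that, for $u\in C_0^\infty$,
\begin{equation}\label{eq:fr}
(|G(s)|u(s),u(s))^{1/2}\lesssim\|Tu\|+\e\|u\| .
\end{equation}
We may take $s=0$. Put $q(\eta)=i\eta G(0)+E$ and $g=(G(\tau)-G(0))u/\tau$, so that $\|g\|\le\e\|u\|$. Then $G(0)u'+Eu=Tu-(\tau g)'$. The Fourier transform gives
\[
\hat u=q^+\bigl(\widehat{Tu}+\eta\,\hat g'\bigr).
\]
Let $e$ be a unit eigenvector of $|G(0)|$ with eigenvalue $\sigma>0$, and put $k(\eta)=e^*q(\eta)^+$. Both $q^+$ and $i\eta G(0)q^+=qq^+-Eq^+$ are bounded. Hence $|k(\eta)|\lesssim(1+\sigma|\eta|)^{-1}$ and $\|k\|\lesssim\sigma^{-1/2}$.

Differentiating $q^+=(q^*q)^{-1}q^*$ and using $\eta q'=q-E$, we get
\[
\eta(q^+)'=-q^+\bigl[(q-E)q^++(q^+)^*E^*(I-qq^+)\bigr].
\]
So $|(\eta k)'|\lesssim|k|$. Since $\eta k$ is bounded and $\hat g\to0$ at infinity, integration by parts gives
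\[
\sqrt{2\pi}\,e^*u(0)=\int k\,\widehat{Tu}\,d\eta-\int(\eta k)'\hat g\,d\eta .
\]
The Cauchy--Schwarz inequality and summation over $e$ yield \eqref{eq:fr}. By density it holds on the whole domain of $T$.

Now apply Theorem~\ref{t:3} and \eqref{eq:AB} to the injective mapping $u\mapsto(Tu,\e u)$, whose leading matrix is $\binom G0$. The kernel of its adjoint contains $(z,-\e^{-1}T^*z)$ for every $z$ in the domain of $T^*$. So \eqref{eq:T} reduces to \eqref{eq:fr}.

For $v\in\N{G(\tau)}$, apply the hypothesis to $v-G^+Ev/(i\eta)$ and let $\eta\to\infty$. This gives $|(I-GG^+)Ev|\ge\delta_0|v|$, so $\kappa\le1/\delta_0$. Theorem~\ref{t:3} yields $\|u\|\lesssim\|Tu\|+\e\|u\|$. For small $\e$ the last term is absorbed.
\end{proof}

The symbol of $D^\dagger$ is $p^*$. So (b) follows from (a) applied to $D^\dagger$, and the first sentence of (c) follows from (a) and (b). We prove (a) and \eqref{eq:ind}.

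\emph{Localization.} If the interval is cut at $s$, then $D$ is a restriction of codimension $\rank F(s)$ of the direct sum of the operators on the two parts. So each property in (a) holds on $[a,b]$ if and only if every point has one-sided neighbourhoods on which it holds. Likewise, \eqref{eq:ind} holds on the union if it holds on both parts. By compactness it suffices to prove \eqref{eq:ind} on all small one-sided neighbourhoods of each point. Time reversal replaces $p(t,\xi)$ by $p(-t,-\xi)$ and preserves the statements. Thus we may work on $[0,\delta]$ with $\delta$ small.

\emph{Reduction to $F(0)=0$.} Let $r=\rank F(0)$. Gaussian elimination gives invertible $C^1$ matrices $U,V$ near $0$ with $UFV=\diag(I_r,F_1)$ and $F_1(0)=0$. The operator $UDV$ has leading matrix $UFV$. Its symbol is
\[
UpV-\tfrac12U'FV+\tfrac12UFV'=\Bigl(U-\frac{U'}{2i\xi}\Bigr)p\Bigl(V+\frac{V'}{2i\xi}\Bigr)+O(|\xi|^{-1}).
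\]
So ellipticity and the right side of \eqref{eq:ind} are unchanged. We may therefore assume
\[
D=\begin{pmatrix}\frac d{dt}-C_1&-C_2\\-C_3&D_1\end{pmatrix},\qquad
p=\begin{pmatrix}i\xi-C_1&-C_2\\-C_3&p_1\end{pmatrix},
\]
where $D_1$ has leading matrix $F_1$ and symbol $p_1$.

The term $C_3x_1$ is compact in the graph norm and may be dropped. What remains has range $L_2\oplus\R{D_1}$ and a kernel of dimension $r+\dim\N{D_1}$. Elimination of the block $i\xi-C_1$ shows that $p$ and $p_1$ are elliptic simultaneously. In the square elliptic case, $\det p/((i\xi)^r\det p_1)\to1$ uniformly. So both sides of \eqref{eq:ind} decrease by $r$ on passing to $D_1$. From now on $F(0)=0$.

\emph{Logarithmic time.} Put $t=e^\tau$, $u(\tau)=t^{1/2}x(t)$ and $G(\tau)=F(t)/t$. This unitary substitution turns $D$ into
\begin{equation}\label{eq:log}
u\mapsto(Gu)'+\bigl(\tfrac12G-C(e^\tau)\bigr)u\qquad\text{on }(-\infty,\tau_0),\quad\tau_0=\log\delta .
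\end{equation}
As $\tau\to-\infty$, we have $G'=F'(t)-G\to0$, and $\frac12G-C$ tends to $E=\frac12F'(0)-C(0)$. Put $q(\tau,\eta)=i\eta G(\tau)+E$. Then $p(t,\xi)=q(\tau,t\xi)+o(1)$, uniformly in $\xi$. For $|\eta|\le Rt$ we have $q(\tau,\eta)=q(\tau,Rt)+o(1)$. Hence $p$ is elliptic on some $[0,\delta]$ if and only if
\begin{equation}\label{eq:q}
\liminf_{\tau\to-\infty}\ \inf_{\eta\in\RR,\ |v|=1}|q(\tau,\eta)v|>0 .
\end{equation}

\emph{Sufficiency in} (a). Assume \eqref{eq:q}, and continue $G$ as a constant for $\tau\ge\tau_0$. For small $\delta$, Lemma~\ref{l:4} applies with $K$ independent of $\delta$. The operator \eqref{eq:log} differs from $T$ by a bounded term of small norm. So $\|x\|\le2K\|Dx\|$ on $[0,\delta]$ whenever $Fx(\delta)=0$. Thus $D$ has closed range and finite-dimensional kernel there.

\emph{Necessity in} (a). Suppose that $q(\tau_j,\eta_j)v_j\to0$, with $|v_j|=1$ and $\tau_j\to-\infty$. Then $(1+|\eta_j|)|G(\tau_j)v_j|$ is bounded. Put $\e_j=\sup_{\tau\le\tau_j/2}\|G'(\tau)\|$. Choose $R_j\to\infty$ with $R_j\e_j\to0$ and $R_j\le|\tau_j|/2$, and put $h_j=R_j/(1+|\eta_j|)$. For $\phi\in C_0^\infty(-1,1)$ of norm one, let
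\[
u_j(\tau)=h_j^{-1/2}\phi\bigl((\tau-\tau_j)/h_j\bigr)e^{i\eta_j\tau}v_j .
\]
These unit vectors tend weakly to zero, and
\[
\|Gu_j'+Eu_j\|\le|q(\tau_j,\eta_j)v_j|+R_j\e_j+\|\phi'\|\bigl(|G(\tau_j)v_j|/h_j+\e_j\bigr)\to0 .
\]
So on no $[0,\delta]$ can $D$ have closed range and finite-dimensional kernel.

\emph{The index.} Let $m=n$ and assume \eqref{eq:q}. Continue \eqref{eq:log} to $\tau>\tau_0$ with the constant coefficients $G(\tau_0)$ and $E_\delta=\frac12F'(\delta)-C(\delta)$. Lemma~\ref{l:4} applies to the pairs $(G,E)$ and $(-G^*,E^*)$. So for small $\delta$ the continued operator and its adjoint are both bounded below, and the operator is invertible on the line.

The pencil $\lambda G(\tau_0)+E_\delta$ has a bounded inverse on the imaginary axis. By the Weierstrass form, its determinant has exactly $\rank F(\delta)$ roots. Let $n_-$ of them have negative real part and $n_+$ positive real part. On $(\tau_0,\infty)$ the operator is onto and has a kernel of dimension $n_-$. Cutting the line at $\tau_0$ gives
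\[
\ind D=\rank F(\delta)-n_-=n_+ .
\]
For small $\delta$, the matrix $p$ is invertible on $[0,\delta]\times\RR$, and $p(0,\xi)=E$ is constant. So the increment of the argument in \eqref{eq:ind} equals the increment of $\arg\det p(\delta,\cdot)$ over $[-\xi,\xi]$. Since $p(\delta,\xi)=i\delta\xi G(\tau_0)+E_\delta$, this tends to $\pi(n_--n_+)$. The right side of \eqref{eq:ind} is therefore $\frac12(n_++n_-)-\frac12(n_--n_+)=n_+$. \qed

\subsection*{Examples}
\noindent\textbf{Example 1.} Take $F=\diag(1,0)$ and $C=\bigl(\begin{smallmatrix}1&-1\\1&0\end{smallmatrix}\bigr)$, as in \cite{zhuk}. Here $\mathcal N^\dagger=\{0\}$. The second row of \eqref{eq:jump} forces $x_1=0$, so $Fx$ cannot jump. Condition (N2) fails, and the range is not closed.

\medskip\noindent\textbf{Example 2.} Let $\sigma\in C^1[a,b]$ be real and not identically zero, with $\sigma(a)=\sigma(b)=0$. Its zero set may be a Cantor set of positive measure. For a constant square matrix $F_0$, put $F=\sigma F_0$ and $C=I+\frac12F'$. Then $p=i\xi\sigma(t)F_0-I$, and $\xi\sigma(t)$ takes all real values on $|\xi|\ge R$.

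By Theorem~\ref{t:2}, $D$ is Fredholm if and only if $(i\eta F_0-I)^{-1}$ exists and is bounded for $\eta\in\RR$. This means that $F_0$ has no nonzero purely imaginary eigenvalue and $\rank F_0^2=\rank F_0$. In that case $\ind D=0$.

\medskip\noindent\textbf{Example 3.} Theorem~\ref{t:2} does not extend to measurable $C$. On $[0,1]$ take $F=t$ and $C=\frac12+\operatorname{sgn}\sin\log t$. Then $|p|\ge1$ a.e. Nonzero solutions of both homogeneous equations have modulus comparable to $t^{-1/2}$, so $\mathcal N=\mathcal N^\dagger=\{0\}$.

For $v=1$ and $s>0$, the only $L_2$ solution of \eqref{eq:jump} vanishes on $(0,s)$ and is comparable to $(s/t)^{1/2}$ on $(s,1)$. Thus $\|x\|^2\asymp s\log(1/s)$, whereas $(|F(s)|v,v)=s$. By Theorem~\ref{t:1} the range is not closed.

\medskip\noindent\textbf{Example 4.} In general, (N2) and (N3) cannot be replaced by conditions on the Taylor expansions of the coefficients. Let $I_k=(\frac1{k+1},\frac1k)$. Choose $\sigma\in C^\infty[0,1]$ with $|\sigma'|\le1$, positive on each $I_k$, flat at its endpoints and at $0$, and constant on its middle third.

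Inside each middle third place two nonzero smooth bumps $\varphi_k,\psi_k$ whose supports are disjoint intervals. Take them so small that $\varphi=\sum\varphi_k$ and $\psi=\sum\psi_k$ are smooth and flat at $0$. Consider
\[
(\sigma x_1)'+x_1-\varphi x_2=f_1,\qquad\psi x_1=f_2 .
\]
By \eqref{eq:green}, the operator $Ty=(\sigma y)'+y$ satisfies $\operatorname{Re}\la Ty,y\ra_{(0,s)}\ge\frac12\|y\|^2_{(0,s)}$ for every $s$, and its adjoint satisfies this inequality for $s=1$. So $T$ is invertible and $T^{-1}$ is causal. Also $T$ is a direct sum over the $I_k$. The system has closed range if and only if $\psi T^{-1}\varphi$ has closed range.

If each $\psi_k$ lies to the left of $\varphi_k$, then $\psi T^{-1}\varphi=0$ and the range is closed. Now translate the bumps within the middle thirds so that their order is reversed. Then $\psi T^{-1}\varphi$ is a direct sum of nonzero rank one operators whose norms tend to zero, and the range is not closed. The coefficients of the two systems have the same set of Taylor expansions.

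\end{document}
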